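\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sign}

\title{Universality of the Minimax Clustering Error\\ for High-Dimensional Non-Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering attains Gaussian error exponents under non-Gaussian noise, while the Bayes rule for such noise can have a far larger exponent. We determine how much of this gap can be closed when the orientation of the features is unknown, or equivalently by methods that use the data through inner products. We consider two-component mixtures with smooth, locally dependent noise. When the dimension $p$ is much larger than the sample size $n$, we find the exact optimal exponent for each noise law and covariance. It differs from the Gaussian exponent by one skewness term. That term is carried by the diagonal of the Gram matrix, and a polynomial-time algorithm recovers it. For white noise whose skewness is not aligned with the signal, we show that the Gaussian exponent is exactly optimal already in the proportional regime, once $p/n$ exceeds $C_PJ-1$. Here $C_P$ is the Poincar\'e constant of the noise and $J$ is its Fisher information per coordinate. The proof rests on a new expansion, over self-avoiding paths, of conditional expectations given a Gram matrix. The same expansion shows that the relative entropy between a non-Gaussian Gram matrix and the Wishart law falls from order $n^2$ to $O(n)$ at a constant aspect ratio.
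\end{abstract}

\section{Introduction}

Consider $n$ independent observations from the mixture
\begin{equation}\label{eq:model}
y_i=Ox_i\in\R^p,\qquad x_i=z_i\theta+\varepsilon_i,\qquad z_i\in\{-1,1\}.
\end{equation}
The noise vectors are copies of a centered vector $\varepsilon$ with covariance $\Sigma$. The coordinates of $\varepsilon$ split into small independent blocks, within which the law may be far from Gaussian. The orthogonal matrix $O$ is unknown. The loss of a label estimate is $h(\hat z,z)=n^{-1}\min_{\pm}\#\{i:\hat z_i\ne\pm z_i\}$, and we study
\[
\mathcal R^*=\inf_{\hat z}\ \sup_{z,\,O}\ \E\, h(\hat z,z).
\]
The vector $\theta$ and the law of $\varepsilon$ are fixed in this definition, and the estimator may depend on both. By invariance, $\mathcal R^*$ is also the best risk attainable from the Gram matrix $G=(\ip{y_i}{y_j})_{i,j\le n}$. It therefore limits $K$-means, its semidefinite relaxations, spectral clustering, radial kernel methods, and every other method built on Euclidean geometry.

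Huang and Gu \cite{HG} proved that their Covariance Projected Spectral Clustering (COPO) has error at most $\exp(-(1+o(1))\snr^2/2)$, both for Gaussian noise and for locally dependent non-Gaussian noise. In the rank-one model \eqref{eq:model}, their signal-to-noise ratio takes the form
\[
\snr^2=\frac{|\theta|^4}{\theta^\top\Sigma\theta+\tr(\Sigma^2)/n}.
\]
Their matching lower bounds concern Gaussian noise with $p\gg n$. For other laws the Bayes oracle has exponent $\theta^\top\mathcal J\theta/2$, where $\mathcal J$ is the Fisher information matrix of $\varepsilon$. This can exceed $\snr^2/2$ by an arbitrarily large factor, even when $\Sigma=I$. Two questions follow.
\begin{itemize}
\item \emph{Is the Gaussian exponent only a feature of spectral algorithms, or is the information-theoretic limit itself universal?}
\item \emph{How large must the dimension be before the non-Gaussian information is lost?}
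\end{itemize}

\subsection{The Optimal Exponent}

Let $s=\Cov(\varepsilon,|\varepsilon|^2)\in\R^p$ and $v=\Var(|\varepsilon|^2)$, and define
\begin{equation}\label{eq:snr}
\snr_*^2=\frac{|\theta|^4}{V_*},\qquad
V_*=\theta^\top\Sigma\theta-\frac{\ip{\theta}{s}^2}{v}+\frac{\tr(\Sigma^2)}{n}.
\end{equation}

\begin{theorem*}[Informal; see Theorems \ref{thm:upper}, \ref{thm:lower1} and \ref{thm:lower2}]
For smooth locally dependent noise, a delocalized signal and diverging $\snr_*$,
\[
\mathcal R^*=\exp\big(-(1+o(1))\snr_*^2/2\big)
\]
in each of the following cases:
\begin{enumerate}
\item $p/n\to\infty$;
\item $\Sigma=I$, $\ip{\theta}{s}=o(\sqrt p)$, and $p/n$ stays above the constant $C_PJ-1$.
\end{enumerate}
A polynomial-time algorithm that knows neither $\theta$ nor the noise law attains this rate.
\end{theorem*}

Thus only one feature of the noise beyond its covariance survives: the correlation between its projection on $\theta$ and its squared length. For symmetric noise nothing beyond the covariance survives.

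\subsection{What the Gram Matrix Forgets}

The second case is the harder one. When $p\gg n$, we can reveal $n-1$ observations in their original coordinates, because they span a negligible part of $\R^p$. When $p\asymp n$, that would reveal a constant fraction of the non-Gaussian information. One must then work with the conditional law of an $n\times p$ matrix given its Gram matrix, which has order $n^2$ degrees of freedom.

We show that, under this conditional law, additive statistics that are uncorrelated with the linear ones and with the squared length cannot be predicted (Theorem \ref{thm:gram}). This gives the lower bound, and also an entropic universality theorem for Wishart matrices in proportional dimension (Theorem \ref{thm:entropy}).

\paragraph{Notations.}
We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, operator, Frobenius and $L^2$ norms. The map $\cH$ sets the diagonal of a matrix to zero. The score of a density $f$ is $\psi=-\nabla\log f$. The constants $c,C$ and those implied by $\lesssim,\asymp$ depend only on the fixed constants in the assumptions. We write $a\prec b$ if $|a|\le b(\log n)^C$. An event is \emph{overwhelming} if its complement has probability $O(e^{-\log^3n})$. Throughout, $\Delta=|\theta|$ and $V=\Delta^2+p/n$.

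\paragraph{Organization.}
Section \ref{sec:gram} presents the theory for Gram matrices and the algorithm. Section \ref{sec:upper} gives the upper bound and Section \ref{sec:lower} the lower bounds. Section \ref{sec:disc} discusses what remains open. All proofs are in the appendices.

\section{New Theory for Gram Matrices and the Algorithm}\label{sec:gram}

\subsection{Conditioning on a Gram Matrix}

Fix constants $m$ and $0<\sigma\le1\le R$. A law on $\R^d$, $d\le m$, is \emph{regular} if it is the law of $U+g$, where $|U|\le R$ and $g\sim N(0,\Gamma)$ is independent of $U$, with $\sigma^2I\preceq\Gamma\preceq R^2I$.

\begin{assumption}[Smooth noise with local dependence]\label{as:noise}
There is a partition of $[p]$ into blocks $B$ of size at most $m$ such that the vectors $\varepsilon_B$ are independent, centered and regular.
\end{assumption}

This covers any bounded noise with dependence blocks of bounded size, observed with an arbitrarily small fixed amount of Gaussian error. The block laws may all differ.

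When $\Sigma=I$, let $C_P$ be the smallest constant such that $\Var F(\varepsilon)\le C_P\E|\nabla F(\varepsilon)|^2$ for all smooth $F$. Put
\[
J=p^{-1}\E|\psi(\varepsilon)|^2,\qquad \gamma_*=C_PJ-1 .
\]
Both $C_P$ and $J$ are bounded and at least $1$. For Gaussian noise, $\gamma_*=0$.

\begin{theorem}[Nonlinear statistics are invisible]\label{thm:gram}
Suppose that Assumption \ref{as:noise} holds with $\Sigma=I$, and that $p/n\ge\gamma_*+c_0$ for a constant $c_0>0$. Let $X$ have independent rows $X_0,\dots,X_n\in\R^p$, each with independent blocks. Assume that $X_2,\dots,X_n$ are copies of $\varepsilon$, the blocks of $X_1$ are regular, and the blocks of $X_0$ are translates of regular vectors. Let $\cG=\sigma(XX^\top)$ and $\omega^2=1\vee\max_j\E X_{0j}^2$. The following hold for large $p$.
\begin{enumerate}
\item[(a)] Let $A=\sum_Bh_B(X_{1B})\in L^2$, with $\E h_B=0$ and $\E[h_BX_{1B}]=0$ for all $B$. Then
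\[
\big\|\E[A\mid\cG]\big\|_2\le\frac{C}{\sqrt p}\Big(\omega\|A\|_2+\big|\E[A|X_1|^2]\big|\Big).
\]
\item[(b)] If $X_0$ and $X_1$ are also copies of $\varepsilon$, then $\big\|\E[\ip{X_0}{\psi(X_1)-X_1}\mid\cG]\big\|_2\le C$.
\end{enumerate}
\end{theorem}

The statistic in (b) has variance $p(J-1)$, so the entire Gram matrix explains only a bounded amount of it. The bound applies to all measurable functions of the Gram matrix, with no restriction on degree, smoothness or running time.

\begin{theorem}[Entropic universality]\label{thm:entropy}
Suppose that Assumption \ref{as:noise} holds with $\Sigma=I$. Let $\mathcal L_{n,p}$ be the law of the Gram matrix of $n$ independent copies of $\varepsilon$, and let $\mathcal W_{n,p}$ be the corresponding law for $N(0,I_p)$.
\begin{enumerate}
\item[(a)] If $p/n\ge(\gamma_*\vee1)+c_0$, then $\KL(\mathcal L_{n,p}\|\mathcal W_{n,p})\le Cn$.
\item[(b)] If $\KL(\varepsilon\|N(0,I_p))\ge c_1p$, there is $c>0$ such that $\KL(\mathcal L_{n,p}\|\mathcal W_{n,p})\ge c_1np/2$ whenever $p\le cn$.
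\end{enumerate}
\end{theorem}

The data matrix has relative entropy of order $np$ with respect to a Gaussian matrix. Passing to the Gram matrix keeps a constant fraction of it when $p/n$ is small, and only a fraction $O(1/p)$ when $p/n$ is large. So the linear scaling of $p$ in (a) cannot be improved.

\subsection{Spectral Clustering with the Diagonal Restored}

Deleting the diagonal of $G$ removes a bias from its eigenvectors. Under skewed noise, however, $G_{ii}$ is correlated with the error in the embedding of observation $i$. The following procedure first deletes the diagonal and then uses it as a control variate.

\medskip\noindent\textbf{Algorithm 1.} Let $\tilde z$ be the sign vector of the leading eigenvector of $\cH(G)$. For each $i\in[n]$:
\begin{enumerate}
\item Compute the same estimate $\tilde z^{(i)}$ without observation $i$. Choose its global sign so that $\sum_{j\ne i}\tilde z^{(i)}_j\tilde z_j\ge0$.
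\item For $l\in[n]$, set
\[
t_l=\frac1{n-1}\sum_{j\notin\{i,l\}}G_{lj}\tilde z_j^{(i)},\qquad d_l=G_{ll}-\frac1{n-1}\sum_{j\ne i}G_{jj}.
\]
\item Set $\hat b=\sum_{l\ne i}t_ld_l\big/\sum_{l\ne i}d_l^2$ and output $\hat z_i=\sgn(t_i-\hat bd_i)$.
\end{enumerate}

\subsection{Related Work}

Sharp clustering exponents for Gaussian noise were obtained by Ndaoud \cite{Nd} in the isotropic case, by Chen and Zhang \cite{CZ} for anisotropic noise in low dimension, and by Huang and Gu \cite{HG} for $p\gg n$. The last is the closest work to this one. Diagonal deletion is analyzed in \cite{AFW}. The supervised anisotropic problem is treated in \cite{MNS}, up to constants in the exponent. Kernel methods are known to use the lengths of the observations when the clusters have different covariance traces \cite{CB}. Here the two clusters share one noise law, and the lengths act through skewness.

When the coordinate system is known, non-Gaussianity helps. An entrywise transformation improves principal component analysis by the Fisher information \cite{LKZ,PWBM}. Likelihood refinement attains the Bayes exponent in several coordinatewise models \cite{DGGT,LG}, and block dependence can itself be estimated \cite{LeG}. Our lower bounds show that, in model \eqref{eq:model}, the Fisher information gain requires access to the coordinates.

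Bubeck and Ganguly \cite{BG} proved an entropic central limit theorem for Gram matrices with i.i.d.\ log-concave entries when $p\gg n^3$, up to logarithms. Theorem \ref{thm:entropy} compares with the Wishart law instead and applies at $p\asymp n$. In that regime, a universal phase for denoising $XX^\top$ was predicted by numerical and statistical-physics methods in \cite{BCKO}.

Several tools are borrowed. Bounding a conditional score by means of vector fields goes back to \cite{ABBN}. The Stein kernel we use is that of \cite{CFP}. Sums over self-avoiding paths are familiar from spiked models \cite{HS}, and the leave-one-out refinement follows \cite{GMZZ}. The new step is an iteration of Stein's identity along rotations that contracts at a fixed aspect ratio.

\section{Theoretical Guarantee for the Algorithm}\label{sec:upper}

\begin{assumption}[Signal]\label{as:signal}
We have $n\lesssim p\le n^{C}$, $\snr_*\to\infty$, $\snr_*\le\log n$, and $\|\theta\|_\infty\le(\log n)|\theta|/\sqrt p$.
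\end{assumption}

This range of $\snr_*$ extends well beyond the exact recovery threshold $\sqrt{2\log n}$.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:noise} and \ref{as:signal}, Algorithm 1 satisfies
\[
\sup_{z,O}\E\,h(\hat z,z)\le\exp\big(-(1+o(1))\snr_*^2/2\big).
\]
\end{theorem}

\noindent\emph{Size of the improvement.} Suppose that $p=o(n\Delta^2)$, and let $\rho$ be the correlation of $\ip{\theta}{\varepsilon}$ and $|\varepsilon|^2$. Then $\snr_*^2=(1+o(1))\snr^2/(1-\rho^2)$.

For example, let $\theta$ have equal entries. Let each noise coordinate be a centered Bernoulli$(q)$ variable $U$, with $q\ne1/2$, plus $N(0,\sigma^2)$. Since $U^2=(1-2q)U+q(1-q)$, we have $\rho^2\to1$ as $\sigma\to0$. Restoring the diagonal can therefore multiply the exponent by an arbitrarily large constant.

\section{Minimax Lower Bounds and Fundamental Limits}\label{sec:lower}

\subsection{Anisotropic Noise with $p\gg n$}

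\begin{theorem}\label{thm:lower1}
Under Assumptions \ref{as:noise} and \ref{as:signal}, if $p/n\to\infty$, then
\[
\mathcal R^*\ge\exp\big(-(1+o(1))\snr_*^2/2\big).
\]
\end{theorem}

The bound holds for each signal, covariance and noise law, with only the labels and the orientation chosen adversarially. It covers the moderately and excessively high-dimensional regimes of \cite{HG}, and the crossover between them. In particular, the Gaussian exponent $\snr^2/2$ is optimal if and only if $\ip{\theta}{s}^2=o(pV)$.

\subsection{White Noise in Proportional Dimension}

\begin{theorem}\label{thm:lower2}
Suppose that Assumptions \ref{as:noise} and \ref{as:signal} hold with $\Sigma=I$ and $\ip{\theta}{s}=o(\sqrt p)$. If $p/n\ge\gamma_*+c_0$ for a constant $c_0>0$, then
\[
\mathcal R^*=\exp\Big(-(1+o(1))\frac{|\theta|^4}{2(|\theta|^2+p/n)}\Big).
\]
\end{theorem}

This is the exponent found in \cite{Nd} for isotropic Gaussian noise. The condition on $s$ holds for all symmetric block laws. For arbitrary block laws, it holds with probability tending to one when the signs of $\theta$ are random. By whitening, the theorem also applies to observations $Mx_i$ with an unknown invertible mixing matrix $M$ and a known noise covariance $MM^\top$.

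The theorem can apply with $p<n$. Let the coordinates of $\varepsilon$ be $\pm\sqrt a+N(0,1-a)$, with fair signs. Then $J\le1/(1-a)$, and $C_P\le(1-a)e^{4a/(1-a)}$ by \cite{BGMZ}. Hence $\gamma_*\to0$ as $a\to0$.

Following \cite{Nd}, say that exact recovery is possible if the expected number of errors can be made to vanish. The theorems above give its threshold.

\begin{corollary}
Under the conditions of Theorem \ref{thm:lower1} or Theorem \ref{thm:lower2}, fix $\delta>0$. If $\snr_*^2\ge(2+\delta)\log n$, Algorithm 1 achieves exact recovery. If $\snr_*^2\le(2-\delta)\log n$, then $n\mathcal R^*\to\infty$.
\end{corollary}

\section{Conclusion and Discussion}\label{sec:disc}

In an unknown coordinate system, the Gaussian error exponent is a fundamental limit for a broad class of non-Gaussian mixtures, up to one explicit skewness term. For white symmetric noise this holds as soon as $p/n$ exceeds a constant.

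Several questions remain open. We do not claim that $\gamma_*$ is the critical ratio. We show that universality of the Gram matrix fails for small $p/n$, but we do not determine the clustering exponent there. For $p\asymp n$, we do not treat unknown anisotropy or skewness aligned with the signal. Our proofs use the Gaussian component of the noise, so purely discrete data are not covered. Finally, bounded signal strength and more than two clusters are not addressed.

\appendix

\section{Proofs of the Lower Bounds}

\subsection{Reduction to Two Tilted Laws}\label{sec:reduce}

Put the uniform prior on $z$ and the Haar prior on $O$. The conditional law of the observations given $(x_i)$ depends only on $G$, so we may assume that $\hat z$ is a randomized function of $G$.

The fraction of ordered pairs with $\hat z_i\hat z_j\ne z_iz_j$ is $2h(1-h)\le2h$. For $j\ne i$, the variable $\hat z_i\hat z_jz_j$ is a test of $z_i$ based on $G$ and the other labels. It therefore suffices to bound the error of every such test, uniformly in the other labels. Take $i=1$, and let $P_\pm$ be the law of $x_1=\pm\theta+\varepsilon$.

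Let $T=\ip{\alpha}{\varepsilon}+\beta(|\varepsilon|^2-\tr\Sigma)$ satisfy
\begin{equation}\label{eq:T}
\|\alpha\|_\infty+|\beta|\to0,\qquad \Var T=(1+o(1))\snr_*^2 .
\end{equation}
Define $dQ_\pm\propto e^{\mp T}dP_\pm$. For fixed $r>1$, H\"older's inequality and Lemma \ref{lem:tilt} give, for every event $F$,
\begin{equation}\label{eq:holder}
P_\pm(F)\ge Q_\pm(F)^{\frac r{r-1}}\Big[\E_{P_\pm}\Big(\frac{dQ_\pm}{dP_\pm}\Big)^r\Big]^{-\frac1{r-1}}
=Q_\pm(F)^{\frac r{r-1}}e^{-(r+o(1))\snr_*^2/2}.
\end{equation}
Letting $r\downarrow1$ after $n\to\infty$, we see that it suffices to find $T$ such that every test $\phi$ based on $G$ satisfies
\begin{equation}\label{eq:goal}
Q_+(\phi=-1)\vee Q_-(\phi=1)\ge e^{-o(\snr_*^2)} .
\end{equation}
This holds if the laws of $G$ under $Q_\pm$ are at total variation distance $o(1)$. It also holds if their relative entropy $K$ is $o(\snr_*^2)$, because $Q_+(\phi=1)\ge1/2$ implies $Q_-(\phi=1)\ge e^{-2K}/4$.

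\subsection{Proof of Theorem \ref{thm:lower1}}

Condition on $x_2,\dots,x_n$, and assume that their noise matrix $E$ satisfies Lemma \ref{lem:conc} with $N=n-1$. In this proof $z$ denotes their label vector. Let $\Pi$ be the projection onto their span. Then $G$ is a function of $(\Pi x_1,|(I-\Pi)x_1|^2)$. We will use repeatedly that
\begin{equation}\label{eq:small}
\frac{(n/p)\Delta^2}{\snr_*^2}\asymp\frac np+\frac1{\Delta^2}\to0 .
\end{equation}

\paragraph{Step 1: The tilt.}
With $\bar x$ as in Lemma \ref{lem:conc}, set
\[
b=\frac{\ip{\bar x}{s}}v,\qquad a=\frac{\ip{\bar x}{\theta}}{\bar x^\top\Sigma\bar x-b^2v},\qquad
T=a\big(\ip{\bar x}{\varepsilon}-b(|\varepsilon|^2-\tr\Sigma)\big).
\]
That lemma gives $|a|\le C$ and \eqref{eq:T}. Put $\kappa_B=|a\bar x_B|+|ab|$. By Lemma \ref{lem:tilt}, $\sum_B\kappa_B^2\lesssim\snr_*^2$ and $pa^2b^2\lesssim\snr_*^2$. By construction,
\begin{equation}\label{eq:match}
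\Cov(T,|\varepsilon|^2)=0,\qquad \ip{\mu}{\bar x}=0,\quad\text{where }\mu=\theta-\Cov(\varepsilon,T)=\theta-a(\Sigma\bar x-bs).
\end{equation}

\paragraph{Step 2: A coupling.}
Write $\varepsilon_B=U_B+g_B$. The tilt multiplies the law of $U_B$ by $1+O(\kappa_B)$. Given $U_B$, the vector $g_B$ remains Gaussian, and its mean and covariance change by $O(\kappa_B)$.

We can therefore split off an independent $N(0,\sigma^2I/4)$ summand. The tilted law of the remainder has relative entropy $O(\kappa_B^2)$ with respect to the law of $U_B+N(0,\Gamma_B-\sigma^2I/4)$. Apply the transport inequality of Lemma \ref{lem:regular} to this last law. We obtain representations $x_1=W_\pm+(\sigma/2)g$ under $Q_\pm$, where $g$ is standard Gaussian and independent of $(W_+,W_-)$, the pairs $(W_{+,B},W_{-,B})$ are independent, and
\[
\E|W_{+,B}-W_{-,B}|^2\lesssim|\theta_B|^2+\kappa_B^2 .
\]
Let $\xi=W_+-W_-$. Lemma \ref{lem:tilt} and \eqref{eq:match} give
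\begin{equation}\label{eq:means}
|\E\xi-2\mu|^2\lesssim\sum_B\kappa_B^4=o(\snr_*^2),\qquad \E|W_+|^2-\E|W_-|^2=O(\snr_*^2).
\end{equation}
For the second bound, the difference equals $2\ip{\theta}{\E_{Q_+}\varepsilon+\E_{Q_-}\varepsilon}+\E_{Q_+}|\varepsilon|^2-\E_{Q_-}|\varepsilon|^2$, and its first-order terms cancel.

\paragraph{Step 3: The projection of $\xi$ is small.}
Let $\tilde E=(I-zz^\top/N)E$. The range of $\Pi$ is spanned by $\bar x$ and the rows of $\tilde E$. Since $p\gg n$, Lemma \ref{lem:conc} shows that the nonzero singular values of $\tilde E$ are of order $\sqrt p$. For $M\in\{I,\Sigma\}$ it also gives
\[
|\tilde EM\bar x|\le|EM\theta|+N^{-1/2}\|EME^\top-\tr(M\Sigma)I\|\lesssim\sqrt n\Delta+\sqrt p .
\]
Taking $M=I$ and using $|\bar x|^2\asymp V$, we see that $\bar x$ is asymptotically orthogonal to the row space of $\tilde E$. Hence
\[
\Pi\preceq C\big(\bar x\bar x^\top/|\bar x|^2+\tilde E^\top\tilde E/p\big).
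\]
By \eqref{eq:match},
\[
|\Pi\mu|^2\lesssim|\tilde E\mu|^2/p\lesssim n\Delta^2/p+1+na^2b^2 .
\]
The matrix $\Cov\xi$ is block diagonal and the columns of $E$ have norm $O(\sqrt n)$, so
\[
\tr(\Pi\Cov\xi)\lesssim\sum_B(|\theta_B|^2+\kappa_B^2)\Big(\frac{|\bar x_B|^2}{|\bar x|^2}+\frac np\Big)\lesssim1+\frac np(\Delta^2+\snr_*^2).
\]
With \eqref{eq:small} and \eqref{eq:means}, these bounds give $\E|\Pi\xi|^2=o(\snr_*^2)$.

\paragraph{Step 4: The relative entropy.}
Given $W_\pm$, the vector $\Pi x_1$ is Gaussian. The variable $|(I-\Pi)x_1|^2$ is an independent scaled noncentral chi-square with $p-N\asymp p$ degrees of freedom. Put
\[
D=|(I-\Pi)W_+|^2-|(I-\Pi)W_-|^2=|W_+|^2-|W_-|^2-\ip{\Pi\xi}{W_++W_-}.
\]
Joint convexity of relative entropy and Lemma \ref{lem:chi} give $K\lesssim\E|\Pi\xi|^2+\E(D^2+|D|)/p$.

By \eqref{eq:means} and independence of the blocks, $\E(|W_+|^2-|W_-|^2)^2\lesssim\snr_*^4+p$. Also $|W_\pm|^2\le Cp$ outside an event of probability $e^{-cp}$, whose contribution is negligible by Cauchy--Schwarz. Thus $\E D^2\lesssim p+p\E|\Pi\xi|^2$, and $K=o(\snr_*^2)$.

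This proves \eqref{eq:goal} conditionally. Apply \eqref{eq:holder} and average over $x_2,\dots,x_n$.\qed

\subsection{Proof of Theorem \ref{thm:lower2}}

The upper bound is Theorem \ref{thm:upper}. For the lower bound, Theorem \ref{thm:lower1} and a subsequence argument let us assume $p\asymp n$. Then $\snr_*=(1+o(1))\Delta$, and $T=\ip{\theta}{\varepsilon}$ satisfies \eqref{eq:T}. We show that the laws of $G$ under $Q_\pm$ are at total variation distance $o(1)$.

\paragraph{Step 1: Smoothing the center.}
In the observations $x_2,\dots,x_n$ only, replace $\theta$ by $\theta+\sqrt\varsigma\,g$, with a single independent $g\sim N(0,I_p)$. Their joint law remains a product over blocks. By the heat equation, the score of block $B$ with respect to $\varsigma$ is a conditional expectation of
\[
\frac12\Big(\Big|\sum_{i\ge2}z_i\psi(\varepsilon_{iB})\Big|^2-\sum_{i\ge2}\tr\nabla\psi(\varepsilon_{iB})\Big).
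\]
Its second moment is $O(n^2)$. The total Fisher information is therefore $O(n^2p)$, and the replacement costs $O(\varsigma n\sqrt p)$ in total variation. Take $\varsigma=n^{-7/4}$, so that this cost vanishes.

After the replacement, $G$ is a function of the Gram matrix of the independent rows
\[
X_0=\theta/\sqrt\varsigma+g,\qquad X_1=x_1,\qquad X_i=\varepsilon_i\quad(i\ge2).
\]
In the notation of Theorem \ref{thm:gram}, $\omega^2=1+\|\theta\|_\infty^2/\varsigma\prec n^{3/4}$.

\paragraph{Step 2: A path from $Q_-$ to $Q_+$.}
Let $f$ be the density of $\varepsilon$. For $|t|\le1$, give $X_1$ the density
\[
q_t(x)\propto f(x-t\theta)e^{-t\ip{\theta}{x}} .
\]
Then $q_{\pm1}$ is the density of $Q_\pm$. The blocks of $q_t$ are regular, after enlarging $R$. Let $\psi_t$ be its spatial score and $\mu_t$ its mean. We have
\[
S_t:=\partial_t\log q_t(x)=\ip{\theta}{\psi_t(x)}-\ip{\theta}{x-\mu_t}.
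\]
For $F\in\cG$, the derivative of its probability is $\E_t[1_FS_t]$. The total variation distance in question is therefore at most $\int_{-1}^1\|\E_t[S_t\mid\cG]\|_2\,dt+o(1)$.

\paragraph{Step 3: The score is invisible.}
Under $q_t$, the moments of block $B$ up to order three differ from those of $\varepsilon_B$ by $O(|\theta_B|)$. In particular, its covariance is $C_B=I+O(|\theta_B|)$. Define
\[
h_B=\theta_B^\top\big(\psi_{t,B}(x_B)-C_B^{-1}(x_B-\mu_{t,B})\big),\qquad A=\sum_Bh_B .
\]
Integration by parts gives $\E_th_B=0$ and $\E_t[h_Bx_B]=0$. Moreover,
\[
\|S_t-A\|_2^2\lesssim\sum_B|\theta_B|^4\to0,\qquad\|A\|_2\lesssim\Delta,\qquad \E_t[A|x|^2]=-\ip{\theta}{s}+O(\Delta^2).
\]
Theorem \ref{thm:gram}(a) now yields, uniformly in $t$,
\[
\|\E_t[S_t\mid\cG]\|_2\lesssim p^{-1/2}\big(\omega\Delta+|\ip{\theta}{s}|+\Delta^2\big)+o(1)=o(1).
\]
This proves \eqref{eq:goal}.\qed

\section{Proofs of the Theory for Gram Matrices}

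\subsection{Proof of Theorem \ref{thm:gram}}

A \emph{cell} is a pair $(i,B)$, together with the vector $X_{iB}$. Different cells are independent. We write $[c]$ for the block containing column $c$, and call rows $2,\dots,n$ the \emph{bulk}.

Let $\psi_{ir}$ be the score of the joint density in the coordinate $X_{ir}$. The adjoint of $\partial_{ir}$ is $D_{ir}=\psi_{ir}-\partial_{ir}$. For an $\R^B$-valued function $u$, put
\[
\delta_iu=\sum_{r\in B}D_{ir}u_r .
\]
This has mean zero when the cell $(i,B)$ is integrated out.

\paragraph{Step 1: Two identities.}
Let $B$ be a block, let $c\notin B$, and let $\varphi$ be an $\R^B$-valued function in the weighted Sobolev space $H^1$ of the law of $X$. We claim that
\begin{equation}\label{eq:rot}
\E\Big[\sum_{i=0}^n\big(X_{ic}\,\delta_i\varphi-\ip{X_{iB}}{D_{ic}\varphi}\big)\Bigm|\cG\Big]=0 .
\end{equation}
Indeed, $\mathcal D_{rc}=\sum_i(X_{ic}\partial_{ir}-X_{ir}\partial_{ic})$ generates the rotations of columns $r$ and $c$. These preserve Lebesgue measure and $XX^\top$. If $\mathsf f$ is the joint density and $\varphi\in C_c^\infty$, it follows that $\int F\,\mathcal D_{rc}(\varphi_r\mathsf f)=0$ for every bounded $\cG$-measurable $F$. Summing over $r\in B$ gives \eqref{eq:rot}. The expression in \eqref{eq:rot} is continuous from $H^1$ to $L^1$, so the identity extends by density.

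Next, let $\tau_B$ be the matrix whose $r$th column is the field that Lemma \ref{lem:regular}(b) associates with the function $x\mapsto x_r$ under the law of $\varepsilon_B$. Then $\E\tau_B=I$ and $\E|\tau_Bw|^2\le C_P|w|^2$. For a bulk row $i$ and $c\notin B$, define
\[
M^B_{ic}=X_{ic}I-\psi_{ic}\,\tau_B(X_{iB}).
\]
If $w$ does not depend on row $i$, then
\begin{equation}\label{eq:transfer}
\delta_i(M^B_{ic}w)=X_{ic}\,\delta_iw-\psi_{ic}\ip{X_{iB}}{w}.
\end{equation}
Since $\E X_{ic}^2=\E X_{ic}\psi_{ic}=1$, for deterministic $w$ we also have
\begin{equation}\label{eq:contract}
\E|M_{ic}^Bw|^2\le\gamma_c|w|^2,\qquad \gamma_c:=C_P\E\psi_{ic}^2-1\ge0,\qquad\sum_c\gamma_c=p\gamma_* .
\end{equation}
Finally, Lemma \ref{lem:regular}(b) gives
\begin{equation}\label{eq:acted}
\E\big[|X_{iB}|^2|M^B_{ic}w|^2\big]+\sum_{r\in B}\E|D_{ir}(M^B_{ic}w)|^2\le C|w|^2 .
\end{equation}

\paragraph{Step 2: A common form for (a) and (b).}
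In both parts the statistic equals $A=\sum_B\delta_1u_B$, where $u_B$ depends on $(X_{0B},X_{1B})$ and
\begin{equation}\label{eq:centered}
\E[u_B\mid X_{0B}]=0 .
\end{equation}
In (a), take the field associated with $h_B$ by Lemma \ref{lem:regular}(b). In (b), take $u_B=(I-\tau_B(X_{1B}))X_{0B}$. Set $\eta_B=\E\ip{u_B}{X_{1B}}$, $\eta=\sum_B\eta_B$, and
\[
\Lambda^2=\sum_B\E\Big[(1+|X_{0B}|^2+|X_{1B}|^2)|u_B|^2+\omega^2\sum_{i\in\{0,1\},\,r\in B}|D_{ir}u_B|^2\Big].
\]
In (a), $\Lambda\lesssim\omega\|A\|_2$ and $2\eta=\E[A|X_1|^2]$. In (b), $\Lambda^2\lesssim p$ and $\eta=0$. It therefore suffices to prove
\begin{equation}\label{eq:main}
\|\E[A\mid\cG]\|_2\lesssim(\Lambda+|\eta|)/\sqrt p .
\end{equation}

Sort the blocks by $\eta_B$ and deal them cyclically into $L$ groups, where $L$ is a large constant. The group sums of $\eta_B$ differ by at most $3\max_B|\eta_B|\le3\Lambda$. Thus each group $\mathcal A$ satisfies $|\sum_{B\in\mathcal A}\eta_B|\le|\eta|+3\Lambda$, and it covers at most $m(p/L+1)$ columns.

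By the triangle inequality, it suffices to prove \eqref{eq:main} for $A_0=\sum_{B\in\mathcal A}\delta_1u_B$. Call the blocks in $\mathcal A$ \emph{active} and the others \emph{free}.

\paragraph{Step 3: The path expansion.}
A path of length $k$ is a sequence $\pi=(c_1,i_1,\dots,c_k,i_k)$ in which the $i_t$ are distinct bulk rows and the $c_t$ lie in distinct free blocks. Put $i_0=1$. Call a column \emph{available} for $\pi$ if it lies in a free block not used by $\pi$, and let $N_\pi$ be the number of available columns.

We only use lengths $k\le k_*=\lceil\log^2p\rceil$. Then $N_\pi\ge N_0:=p-m(p/L+1+k_*)$. Since $p/n\ge\gamma_*+c_0$, we can fix $L$ and $\varrho\in[1/2,1)$ so that, for large $p$,
\begin{equation}\label{eq:ratio}
np\gamma_*/N_0^2\le\varrho .
\end{equation}

Let $\chi_{ic}=X_{ic}$ for bulk rows, and let $\chi_{1c}=\psi_{1c}$. In both cases $\E\chi_{ic}=0$ and $\E X_{ic}\chi_{ic}=1$. Define recursively
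\[
U_{B,\emptyset}=u_B,\qquad U_{B,(\pi,c,i)}=N_\pi^{-1}\chi_{i_kc}M^B_{ic}U_{B,\pi},\qquad
A_k=\sum_{B\in\mathcal A}\sum_{|\pi|=k}\delta_{i_k}U_{B,\pi}.
\]

Fix $B$, a path $\pi$ of length $k$, and an available column $c$. Write $l=i_k$ and $U=U_{B,\pi}$. Apply \eqref{eq:rot} to $\varphi=N_\pi^{-1}\chi_{lc}U$. This function is in $H^1$, being a sum of products of $H^1$ functions of independent variables. Since $U$ does not depend on the block $[c]$, the rows contribute as follows.
\begin{itemize}
\item Row $l$ contributes $N_\pi^{-1}\big[X_{lc}\chi_{lc}\,\delta_lU-(D_{lc}\chi_{lc})\ip{X_{lB}}{U}\big]$.
\item Any other row $i$ contributes $N_\pi^{-1}\chi_{lc}\big[X_{ic}\,\delta_iU-\psi_{ic}\ip{X_{iB}}{U}\big]$. If $i$ is a bulk row outside $\pi$, this equals $\delta_iU_{B,(\pi,c,i)}$, by \eqref{eq:transfer}.
\end{itemize}
Summing over $B$, $\pi$ and $c$ gives
\begin{equation}\label{eq:rec}
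\E[A_k+A_{k+1}+\mathcal E_k\mid\cG]=0,
\end{equation}
where
\begin{align*}
\mathcal E_k=\sum_{B,\pi,c}\frac1{N_\pi}\Big\{&(X_{lc}\chi_{lc}-1)\,\delta_lU-(D_{lc}\chi_{lc})\ip{X_{lB}}{U}\\
&+\sum_{i\in\{0,i_0,\dots,i_{k-1}\}}\chi_{lc}\big[X_{ic}\,\delta_iU-\psi_{ic}\ip{X_{iB}}{U}\big]\Big\}.
\end{align*}
For $k=0$, the inner sum contains only $i=0$. We will prove
\begin{equation}\label{eq:norms}
\|A_k\|_2\lesssim\varrho^{k/2}\Lambda,\qquad \|\mathcal E_k\|_2\lesssim(k+2)\varrho^{k/2}(\Lambda+|\eta|)/\sqrt p .
\end{equation}
By \eqref{eq:rec}, $\|\E[A_0\mid\cG]\|_2\le\sum_{k<k_*}\|\mathcal E_k\|_2+\|A_{k_*}\|_2$. So \eqref{eq:norms} implies \eqref{eq:main}.

\paragraph{Step 4: Different paths are nearly orthogonal.}
For $i\in\{0,1\}$, split $X_{ic}$ into its mean and a centered part. Then $\mathcal E_k$ is a sum of at most $3(k+2)$ expressions of the form
\[
\sum_{\pi,c}N_\pi^{-1}\zeta_{\pi,c}Z_\pi,\qquad Z_\pi=\sum_{B\in\mathcal A}Z_{B,\pi}.
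\]
In each expression, the row $i$ has a fixed position in the list $(0,i_0,\dots,i_k)$, and $Z_{B,\pi}$ is either $\delta_iU_{B,\pi}$ or $\ip{X_{iB}}{U_{B,\pi}}$.

The factor $\zeta_{\pi,c}$ is independent of $Z_\pi$. It is a centered function of the cell $(l,[c])$, multiplied by a constant or, if $i\neq l$, possibly by a centered function of the cell $(i,[c])$. Its second moment is $O(\omega^2)$ when $Z_{B,\pi}=\delta_0U_{B,\pi}$, and $O(1)$ otherwise.

Condition on all active blocks. The term indexed by $(\pi,c)$ then depends on the cells $(i_{t-1},[c_t])$ and $(i_t,[c_t])$ for $t\le k$, and on the cells of $\zeta_{\pi,c}$. It is centered in each of these cells. Terms with different sets of cells are therefore orthogonal.

View cells as edges between rows and blocks. The cells of a term form a self-avoiding walk from row $1$, except that the last edge may return to an earlier row. Such an edge set determines its sequence of rows and blocks in at most two ways, given by the two directions around the final cycle.

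Now fix that sequence. If two terms differ in some $c_t$ with $2\le t\le k$, they are orthogonal, because the only factor involving the cell $(i_{t-1},[c_t])$ is $X_{i_{t-1}c_t}$ and $\Sigma=I$. There are at most $m^2$ choices for $(c_1,c)$. Hence
\begin{equation}\label{eq:orth}
\Big\|\sum_{\pi,c}N_\pi^{-1}\zeta_{\pi,c}Z_\pi\Big\|_2^2\le2m^2\sum_{\pi,c}N_\pi^{-2}\,\E\zeta_{\pi,c}^2\,\E Z_\pi^2 .
\end{equation}

\paragraph{Step 5: Summing the second moments.}
Now condition on all free blocks. For fixed $\pi$, the variables $Z_{B,\pi}$ are independent across $B$. The variable $\delta_iU_{B,\pi}$ has conditional mean zero. By \eqref{eq:centered}, so does $\ip{X_{iB}}{U_{B,\pi}}$ for $i\ne1$.

For $i=1$, integrating out $X_{i_tB}$ turns $M^B_{i_tc_t}$ into $(X_{i_tc_t}-\psi_{i_tc_t})I$, a scalar matrix whose value does not depend on $B$. Let $\pi_t$ denote the initial segment of $\pi$ of length $t$. The conditional mean of $Z_\pi$ is then
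\begin{equation}\label{eq:condmean}
\Big(\sum_{B\in\mathcal A}\eta_B\Big)\prod_{t=1}^kN_{\pi_{t-1}}^{-1}\chi_{i_{t-1}c_t}(X_{i_tc_t}-\psi_{i_tc_t}),
\end{equation}
and $\E(X_{ic}-\psi_{ic})^2=\E\psi_{ic}^2-1\le\gamma_c$.

Thus $\E Z_\pi^2$ is at most $\sum_B\E Z_{B,\pi}^2$, plus the second moment of \eqref{eq:condmean} when that term is present. To bound $\E Z_{B,\pi}^2$, use
\[
|\delta_iU|^2\le m\sum_{r\in B}|D_{ir}U|^2,\qquad \ip{X_{iB}}{U}^2\le|X_{iB}|^2|U|^2,
\]
and integrate out the independent matrices $M^B_{i_tc_t}$ in the order $t=k,\dots,1$.

By \eqref{eq:contract}, step $t$ contributes at most $\gamma_{c_t}/N_0^2$. The only exception is the step with $i_t=i$, if there is one, which contributes at most $C/N_0^2$ by \eqref{eq:acted}. The factors $\chi$ have second moment $1$, except the first, whose second moment is $O(1)$. What remains is a moment of $u_B$. After multiplication by $\E\zeta_{\pi,c}^2$ and summation over $B$, it is $O(\Lambda^2)$.

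By \eqref{eq:ratio}, summing over $(c_t,i_t)$ gives a factor at most $\varrho$ for an ordinary step. The exceptional step gives $O(n/p)=O(1)$. Finally, $\sum_cN_\pi^{-2}\lesssim1/p$. The right side of \eqref{eq:orth} is therefore $O(\varrho^k(\Lambda^2+\eta^2)/p)$, which proves the second bound in \eqref{eq:norms}.

The first bound follows in the same way. For $A_k$ there is no final column $c$, and all conditional means vanish.\qed

\subsection{Proof of Theorem \ref{thm:entropy}}

Let $X$ have $n$ independent rows distributed as $\varepsilon$, and let $Y=XO$ with $O$ Haar distributed. Write $\bar f$ for the density of $Y$ and $\phi$ for the standard Gaussian density on $\R^{n\times p}$. Both are invariant under right rotations, so $\KL(\mathcal L_{n,p}\|\mathcal W_{n,p})=\KL(\bar f\|\phi)$.

(a) Let $\Psi$ have rows $\psi(X_i)$. Differentiating under the Haar integral gives
\[
Z:=-\nabla\log(\bar f/\phi)(Y)=\E[(\Psi-X)O\mid Y].
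\]
The ratio $\bar f/\phi$ is invariant under the reflection that fixes the row space of $Y$ and negates its complement. The rows of $Z$ therefore lie in that row space. With $G=XX^\top$, we get
\[
\|Z\|_F^2\le\frac{\|ZY^\top\|_F^2}{\lambda_{\min}(G)},\qquad ZY^\top=\E[(\Psi-X)X^\top\mid G].
\]
By Theorem \ref{thm:gram}(b), each off-diagonal entry of $ZY^\top$ has second moment $O(1)$. Each diagonal entry of $(\Psi-X)X^\top$ is a centered sum over independent blocks, so it has second moment $O(p)$. Hence $\E\|ZY^\top\|_F^2\lesssim n^2+np$.

For a unit vector $w$, the vector $X^\top w$ contains an independent $N(0,\sigma^2I_p)$ summand. Thus $\mathbb P(|X^\top w|\le2t\sqrt p)\le(Ct)^p$. Also $\|X\|\le C\sqrt p$ with probability $1-e^{-cp}$. Take a union bound over a net of size $(C/t)^n$, with $t$ a small constant. Since $p\ge(1+c_0)n$, we obtain $\lambda_{\min}(G)\ge cp$ with probability $1-O(e^{-cp})$.

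The exceptional event contributes $o(1)$ to $\E\|Z\|_F^2$, because $\E\|Z\|_F^4\lesssim(np)^2$. Therefore $\E\|Z\|_F^2\lesssim n$. The Gaussian logarithmic Sobolev inequality $\KL(\bar f\|\phi)\le\E\|Z\|_F^2/2$ completes the proof.

(b) The chain rule gives $n\KL(\varepsilon\|N(0,I_p))=\KL(\bar f\|\phi)+I(O;Y)$. If $O'$ is orthogonal and $\|O'-I\|\le t$, the bound $|\psi(x)|\lesssim\sqrt p+|x|$ gives
\[
\KL(O'\varepsilon\|\varepsilon)=\E[\log f(\varepsilon)-\log f(O'\varepsilon)]\le Ctp .
\]
The orthogonal group has a $t$-net in operator norm of size at most $(3/t)^{p^2}$. Comparing with the uniform mixture over this net gives $I(O;Y)\le p^2\log(3/t)+Ctnp$. Choose $t$ small, and then $p/n$ small.\qed

\section{Proof of the Upper Bound}

We prove Theorem \ref{thm:upper}. By invariance, take $O=I$. Fix $i$ and put $N=n-1$. In Steps 1 and 2, all vectors and matrices refer to the sample without observation $i$, and all estimates hold on an overwhelming event.

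\paragraph{Step 1: Initialization.}
Write $\cH(G)=\Delta^2zz^\top+W$, where
\[
W=-\Delta^2I+\cH\big(z(E\theta)^\top+(E\theta)z^\top\big)+\cH(EE^\top).
\]
Lemma \ref{lem:conc} gives $\|W\|\lesssim n\sqrt V$. By the Davis--Kahan theorem, for a suitable global sign,
\begin{equation}\label{eq:init}
|\tilde z^{(i)}-z|^2\lesssim nV/\Delta^4\asymp n/\snr_*^2=o(n).
\end{equation}
The same bound holds for $\tilde z$. Hence the alignment in Algorithm 1 gives the same global sign for every $i$, on an overwhelming event. We may therefore use the sign in \eqref{eq:init}, which does not depend on $\varepsilon_i$.

\paragraph{Step 2: The slope.}
Let $D_l=|\varepsilon_l|^2-\tr\Sigma$, and let $\bar G$ be the mean diagonal entry of $G$. Concentration for independent sums with stretched-exponential tails gives
\[
|D|^2=(1+o(1))Nv,\qquad \ip zD\prec\sqrt{np},\qquad \ip{E\theta}{D}-N\ip{\theta}{s}\prec\Delta\sqrt{np},
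\]
and also $\bar G-\Delta^2-\tr\Sigma\prec\sqrt V$. By \eqref{eq:init} and the formula for $W$,
\[
t=\kappa z+E\theta+N^{-1}\cH(EE^\top)z+r,\qquad |\kappa|\lesssim\Delta^2\prec\sqrt V,\qquad |r|=o(\sqrt{nV}).
\]
Moreover, $|t|\prec\sqrt{nV}$ and $|d-D|\prec\sqrt n\Delta+\sqrt p$.

To bound $D^\top\cH(EE^\top)z$, consider first $\sum_jz_j\ip{\varepsilon_j}{\sum_{l<j}D_l\varepsilon_l}$. This is a martingale with conditionally sub-Gaussian increments. On the good event, $|\sum_{l<j}D_l\varepsilon_l|\le\|E\||D|\lesssim\sqrt n\,p$. Stopping when this bound fails shows that the sum is $\prec np$. The terms with $l>j$ are handled in reverse order.

Since $\Delta\prec p^{1/4}$ and $V\ge p/n$, these estimates give $\ip td=N\ip{\theta}{s}+o(n\sqrt{pV})$ and $|d|^2=(1+o(1))Nv$. Hence
\begin{equation}\label{eq:slope}
\hat b=\ip{\theta}{s}/v+o(\sqrt{V/p}),\qquad |\hat b|\lesssim\sqrt{V/p}.
\end{equation}

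\paragraph{Step 3: Classifying observation $i$.}
Let $w=N^{-1}\sum_{j\ne i}\tilde z_j^{(i)}x_j$, so that $t_i=\ip{w}{x_i}$. By \eqref{eq:init} and Lemma \ref{lem:conc},
\[
|w-\bar x|=o(\sqrt V),\qquad\|w\|_\infty\to0,\qquad\ip w\theta=(1+o(1))\Delta^2 .
\]
Also $\hat b(\bar G-\Delta^2-\tr\Sigma)\prec V/\sqrt p\lesssim\Delta^2/\sqrt n$. Therefore
\[
z_i(t_i-\hat bd_i)=(1+o(1))\Delta^2+z_iT,\qquad T=\ip{w-2z_i\hat b\theta}{\varepsilon_i}-\hat b(|\varepsilon_i|^2-\tr\Sigma).
\]
Condition on the other observations. By \eqref{eq:slope} and Lemmas \ref{lem:tilt} and \ref{lem:conc}, $\Var T=(1+o(1))V_*$.

Take $\lambda=\Delta^2/V_*=O(1)$. The coefficients of $\lambda T$ tend to zero uniformly, so Lemma \ref{lem:tilt} applies. Markov's inequality bounds the conditional error probability by
\[
\exp\big(-(1+o(1))\lambda\Delta^2+(1+o(1))\lambda^2V_*/2\big)=\exp\big(-(1+o(1))\snr_*^2/2\big).
\]
The exceptional events are negligible because $\snr_*\le\log n$. Averaging over $i$ proves the theorem.\qed

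\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:regular}
Let $x$ have a regular law $\nu$, with score $\psi$ and Poincar\'e constant $C_\nu$.
\begin{enumerate}
\item[(a)] We have $\|\nabla\psi\|\le C$, $|\psi(x)|\le C(1+|x|)$ and $C_\nu\le C$. For every law $\nu'$, the Wasserstein distance satisfies $W_2^2(\nu',\nu)\le C\KL(\nu'\|\nu)$.
\item[(b)] For every centered $h\in L^2(\nu)$ there is a vector field $u$, linear in $h$, such that $\sum_r(\psi_r-\partial_r)u_r=h$ and
\[
\E u=\E[hx],\qquad 2\E\ip ux=\E[h|x|^2],\qquad \E|u|^2\le C_\nu\E h^2,
\]
\[
\E\big[(1+|x|^2+|\psi|^2)|u|^2+\|\nabla u\|_F^2\big]\le C\E h^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\psi(x)=\Gamma^{-1}(x-\E[U\mid x])$ and $\nabla\psi=\Gamma^{-1}-\Gamma^{-1}\Cov(U\mid x)\Gamma^{-1}$. This gives the first two bounds.

By \cite{BGMZ}, the convolution of a standard Gaussian with a law supported in a fixed ball of $\R^d$ satisfies $\operatorname{Ent}(F^2)\le C\E|\nabla F|^2$, with $C$ depending only on $d$ and the radius. A linear change of variables gives this inequality for $\nu$. It implies the Poincar\'e inequality and, by \cite{OV}, the transport inequality.

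For (b), solve $-\tr\nabla^2w+\ip{\psi}{\nabla w}=h$ and put $u=\nabla w$. The spectral gap gives existence and $\E|u|^2\le C_\nu\E h^2$. Testing against $x$ and $|x|^2$ gives the two identities. Bochner's formula reads
\[
\E\|\nabla^2w\|_F^2=\E h^2-\E[u^\top(\nabla\psi)u].
\]
It holds on $C_c^\infty$, which is a core for the generator \cite[Section 3.2]{BGL}, and hence for $w$. So $\E\|\nabla u\|_F^2\le C\E h^2$.

Finally, $\E e^{c|x|^2}\le C$ and the entropy inequality give $\E[|x|^2u_r^2]\le C(\operatorname{Ent}(u_r^2)+\E u_r^2)\le C\E h^2$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Under Assumption \ref{as:noise}, let $T=\ip{\alpha}{\varepsilon}+\beta(|\varepsilon|^2-\tr\Sigma)$ and $\kappa_B=|\alpha_B|+|\beta|$. Then
\[
\Var T\asymp|\alpha|^2+p\beta^2\asymp\sum_B\kappa_B^2 .
\]
In particular, $v\asymp p$ and $V_*\asymp V$.

If $\max_B\kappa_B\to0$ and $t$ is bounded, then $\log\E e^{tT}=(1+o(1))t^2\Var T/2$. Under the tilt by $e^{tT}$, a polynomial $F(\varepsilon_B)$ with bounded degree and coefficients has mean $\E F+t\Cov(F,T)+O(\kappa_B^2)$.
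\end{lemma}

\begin{proof}
The upper bound on the variance follows from independence of the blocks. Conditionally on $U=(U_B)$, the variance is at least $\sigma^2|\alpha+2\beta U|^2+2\sigma^4p\beta^2$. Since $|U|^2\le R^2p$, this gives the lower bound. For the claim about $V_*$, note that $V_*-\tr(\Sigma^2)/n=\min_b\Var(\ip{\theta}{\varepsilon}-b|\varepsilon|^2)$.

The remaining statements are Taylor expansions within each block, justified by $\E e^{c|\varepsilon_B|^2}\le C$. The remainder in the cumulant generating function is $O(\sum_B\kappa_B^3)$.
\end{proof}

Assumption \ref{as:signal} and $V_*\asymp V$ imply $\Delta\to\infty$, $\sqrt{p/n}\lesssim\Delta^2\prec\sqrt{p/n}$ and $\|\theta\|_\infty\prec n^{-1/2}$.

\begin{lemma}\label{lem:conc}
Under Assumptions \ref{as:noise} and \ref{as:signal}, let $N\in\{n-1,n\}$. Let $E$ have $N$ independent rows distributed as $\varepsilon$. Fix $z\in\{\pm1\}^N$ and put $\bar x=\theta+E^\top z/N$. On an overwhelming event:
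\begin{enumerate}
\item $\|EME^\top-\tr(M\Sigma)I\|\lesssim\sqrt{np}$ for $M\in\{I,\Sigma\}$;
\item $|Ew|\lesssim\sqrt n|w|$ when $w$ is $\theta$, $\Sigma\theta$, $s$ or a coordinate vector;
\item $\|\bar x\|_\infty\to0$, $\ip{\bar x}{\theta}=(1+o(1))\Delta^2$ and $\ip{\bar x}{s}=\ip{\theta}{s}+o(\sqrt p)$;
\item $\bar x^\top\Sigma\bar x=\theta^\top\Sigma\theta+\tr(\Sigma^2)/n+o(V)$.
\end{enumerate}
Consequently, for an independent copy $\varepsilon$ and any $b=\ip{\theta}{s}/v+o(\sqrt{V/p})$, the variance of $\ip{\bar x}{\varepsilon}-b|\varepsilon|^2$ given $E$ is $(1+o(1))V_*$.
\end{lemma}

\begin{proof}
For a unit vector $a$, the vector $E^\top a$ has covariance $\Sigma$ and independent sub-Gaussian blocks. The matrix $M$ is block diagonal. Bernstein's inequality therefore gives
\[
|a^\top EME^\top a-\tr(M\Sigma)|\lesssim\sqrt{pu}+u
\]
with probability at least $1-2e^{-u}$. Taking $u=Cn$ and a $1/4$-net gives the first claim. The second is Bernstein's inequality across rows.

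For fixed $w$, sub-Gaussianity gives $\ip{\bar x-\theta}{w}\prec|w|/\sqrt n$. Since $|s|\lesssim\sqrt p$, this proves the third claim. The fourth follows from the same bound and the display above, with $a=z/\sqrt N$ and $u=\log^3n$.

Finally, the stated variance equals $\bar x^\top\Sigma\bar x-2b\ip{\bar x}{s}+b^2v$.
\end{proof}

\begin{lemma}\label{lem:chi}
For $k\ge2$, the noncentral chi-square laws satisfy
\[
\KL\big(\chi_k^2(\lambda)\|\chi_k^2(\lambda')\big)\le C\big((\lambda-\lambda')^2+|\lambda-\lambda'|\big)/k .
\]
\end{lemma}

\begin{proof}
The law $\chi^2_k(\lambda)$ is the mixture of the laws $\chi^2_{k+2j}$ with $j\sim\mathrm{Poisson}(\lambda/2)$. Couple the two indices so that $|j-j'|\sim\mathrm{Poisson}(|\lambda-\lambda'|/2)$.

The relative entropy between $\chi^2_{k+2j}$ and $\chi^2_{k+2j'}$ is a Bregman divergence of the log-gamma function. The second derivative of that function is at most $C/k$ on $[k/2,\infty)$, so this divergence is at most $C(j-j')^2/k$. Joint convexity finishes the proof.
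\end{proof}

\end{document}
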